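\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\un}{\mathbf{1}}

\title{Sums of geometric terms for exponential queues in tandem\\ with renewal input: a complete characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable line of $n\ge2$ exponential single-server queues, fed by a renewal process with positive interarrival times of finite mean. For every $n$ and all service rates, we determine when the invariant measure seen by arrivals is a finite sum of geometric terms, polynomial coefficients being allowed. There are exactly two cases. If the interarrival time is constant, the measure is an explicit determinant, with $3,13,75,\dots$ terms for $n=2,3,4,\dots$ distinct rates. If the Laplace transform of the interarrival time agrees with that of an exponential law at $n$ specified points, the measure is of product-form. In all other cases it is not even a finite sum of products of a function of the first queue length and a function of the others. For two stations, the same two cases are the only ones in which the sojourn time has a rational Laplace transform. We end with bounds on the mean sojourn time and some examples.
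\end{abstract}

\section{Introduction}

A line of exponential servers fed by a renewal process, $GI/M/1\to\cdot/M/1\to\dots\to\cdot/M/1$, is one of the simplest queueing networks. Two special cases are classical. With one station, arrivals see a geometric queue length for every interarrival law~\cite{Kendall}. With Poisson arrivals, the invariant measure is of product-form for every number of stations~\cite{Jackson}. Much less is known when there are several stations and the arrivals are not Poisson. For two stations, Ganesh and Anantharam~\cite{GA} found the decay rate of the second queue.

After product-forms, the next simplest measures are sums of geometric terms. Infinite sums arise in the compensation approach~\cite{AWZ}. Chen, Boucherie and Goseling~\cite{CBG15,CBG16} studied finite sums for nearest-neighbour random walks in the quarter-plane. They showed that the terms form a chain on a curve, with both ends prescribed by the boundaries, and they gave an algorithm that detects whether such a chain exists. Their examples rely on suitably chosen boundary transitions. For reflected Brownian motion in a wedge, the corresponding question was settled by Dieker and Moriarty~\cite{DM}. These results are two-dimensional. They also do not cover a tandem line observed at arrival epochs, which is a random walk with unbounded jumps.

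Our first contribution is to solve the detection problem of~\cite{CBG16} for stable exponential tandem lines, of any length and with any law of positive interarrival times of finite mean. We prove that the invariant measure is a sum of geometric terms if and only if the interarrival time is constant or its Laplace transform satisfies $n$ interpolation conditions. The result holds at each individual choice of the rates, equal rates included. Its negative part excludes every finite expression that separates the first queue from the others. It follows that Poisson and periodic arrivals are the only renewal inputs that give a sum of geometric terms for all stable rates.

Our second contribution is to construct the measure in both cases. The interpolation conditions give a product-form, and for any rates they are met by some non-Poisson inputs. Periodic arrivals give a determinant, with no relation imposed on the rates. We also obtain the sojourn time distribution for periodic arrivals, which provides an explicit lower bound on the mean sojourn time for every other renewal input of the same rate.

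Our main tool is an identity: given the arrival epochs, the law of the line is a determinant formed from the laws of $n$ separate single-server queues. The form of this determinant is not new. It goes back to the work of Sch\"utz and of R\'akos and Sch\"utz on the exclusion process~\cite{Schutz,RS}, and Dieker and Warren~\cite{DW} used such determinants for the transient behaviour of tandem lines with Poisson arrivals. The closest work is that of FitzGerald and Warren~\cite{FW}. They found a determinantal invariant measure for reflected Brownian motions with a wall, which is the heavy traffic model of a line with deterministic arrivals; see~\cite{Fitz} for a related particle system. Our formula for periodic arrivals is the counterpart of theirs for the queueing system itself, at every load, and our Lemma~\ref{lem:det} adapts their treatment of the wall. To our knowledge, this formula and the characterization have not appeared before.

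The paper is organized as follows. Section~\ref{sec:model} describes the model. Section~\ref{sec:sums} contains the characterization and the construction of the invariant measure. Section~\ref{sec:sojourn} treats sojourn times, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Model and problem statement}\label{sec:model}

Customers visit stations $1,\dots,n$ in this order, where $n\ge2$. Each station has one server, an infinite buffer and first-come first-served discipline. Service times at station $k$ are exponential with rate $\mu_k$. Interarrival times are distributed as a random variable $T>0$ with finite mean $1/\lambda$ and Laplace transform $A(s)=\E e^{-sT}$. All these times are independent. Throughout we assume stability, $\lambda<\min_k\mu_k$.

The queue lengths $x=(x_1,\dots,x_n)$ just before arrivals form an irreducible and aperiodic Markov chain on $\N^n$, which is positive recurrent~\cite{Loynes}. We denote its invariant probability measure by $m$. Let $L$ be the generator of the line without arrivals, and let $\un_k$ be the $k$th unit vector. For a measure $p$, put $p^+(x)=p(x-\un_1)$ if $x_1\ge1$ and $p^+(x)=0$ otherwise. The balance equation and the time-average distribution $m^*$ are
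\begin{equation}\label{eq:balance}
m=\E\big[m^+e^{TL}\big],\qquad m^*=\lambda\,\E\int_0^T m^+e^{tL}\,dt .
\end{equation}
We write $V$ for the stationary sojourn time of a customer in the whole line.

\begin{definition}[Sum of geometric terms]
A measure is a sum of geometric terms if it equals $\sum_{\rho\in\Gamma}c_\rho(x)\rho_1^{x_1}\cdots\rho_n^{x_n}$ for a finite set $\Gamma\subset(0,1)^n$ and polynomials $c_\rho$.
\end{definition}

Non-constant polynomials will be needed only when some rates coincide. We also use a much weaker notion.

\begin{definition}[Finite rank]
A measure has finite rank if it is a finite sum of products $f(x_1)h(x_2,\dots,x_n)$, where $f$ and $h$ are arbitrary complex functions.
\end{definition}

Finite rank covers, for instance, sums with complex ratios and sums with degenerate terms on the boundaries. Our problem is to decide when $m$ has either property, and to find $m$ when it does.

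\section{Tandem lines with an invariant measure that is a sum of geometric terms}\label{sec:sums}

We begin by expressing $m$ through single-server queues. We then state the characterization, turn it into a test, and construct $m$ when the test succeeds.

\subsection{Preliminaries}

Let $\mu>\lambda$. The function $t\mapsto\mu A(\mu-t)$ is positive and strictly convex on $[0,\mu]$, and at $t=\mu$ it has value $\mu$ and slope $\mu/\lambda>1$. Hence there is a unique $y(\mu)\in(0,\mu)$ with
\begin{equation}\label{eq:y}
\mu A\big(\mu-y(\mu)\big)=y(\mu),\qquad\text{and}\qquad \mu A(\mu-t)<t\quad\text{for } y(\mu)<t<\mu .
\end{equation}
The root is simple, so $y$ is analytic on $(\lambda,\infty)$.

Let $T_1,T_2,\dots$ be the interarrival times, counted backwards from customer $0$. Let $\cT$ be the $\sigma$-field that they generate, and put $t_r=T_1+\dots+T_r$. A stationary single-server queue of rate $\mu$, fed by these arrivals, shows customer $0$ the queue length
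\[
N_\mu=\sup_{r\ge0}\big(r-\Pi(t_r)\big),
\]
where $\Pi$ is a Poisson process of rate $\mu$ independent of $\cT$. By~\cite{Kendall}, $\Prob(N_\mu\ge i)=(y(\mu)/\mu)^i$. We write $e_u(i)=u^i$ and define random sequences on $\N$ by
\[
\psi_\mu(i)=\mu^i\,\Prob(N_\mu\ge i\mid\cT),\qquad \varphi_\mu(i)=\mu^i\,\Prob(N_\mu< i\mid\cT).
\]
Thus $\varphi_\mu=e_\mu-\psi_\mu$, $\psi_\mu(0)=1$ and $\E\psi_\mu=e_{y(\mu)}$. A superscript $[r]$ refers to the queue that is found empty by customer $-r$; for this queue the supremum runs over $0,\dots,r$. A superscript $(k)$ denotes the $k$th derivative in $\mu$.

\begin{lemma}\label{lem:analytic}
Let $\mu>\lambda$, $p\ge1$ and $y(\mu)<u<\mu$. There is a $\delta>0$ such that $\nu\mapsto\psi_\nu(i)$ almost surely extends analytically to the disc $|\nu-\mu|<\delta$, and
\[
\Big\|\sup_{|\nu-\mu|<\delta}|\psi_\nu(i)|\Big\|_{L^p}\le\mu^i(u/\mu)^{i/p},\qquad i\ge0 .
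\]
The same holds for $\psi^{[r]}_\nu(i)$, which converges to $\psi_\nu(i)$ in this norm as $r\to\infty$.
\end{lemma}

\begin{proof}
The random walk $r-\Pi(t_r)$ has upward steps of size one. Let $\tau_i$ be the time at which it first hits $i$. On $\{\tau_i=r\}$ the process $\Pi$ has $r-i$ points in $[0,t_r]$. Changing its rate from $\mu$ to $\nu$ therefore gives
\[
\psi_\nu(i)=\mu^i\,\E\big[(\nu/\mu)^{\tau_i}e^{-(\nu-\mu)t_{\tau_i}};\ \tau_i<\infty\mid\cT\big].
\]
For complex $\nu$ with $|\nu-\mu|<\delta$, the integrand is at most $\exp(\delta(\tau_i/\mu+t_{\tau_i}))$ in modulus. By the strong Markov property, the $p$th moment of this bound on $\{\tau_i<\infty\}$ is $M(p\delta)^i$, where
\[
M(\varepsilon)=\E\big[e^{\varepsilon(\tau_1/\mu+t_{\tau_1})};\ \tau_1<\infty\big]\le\sum_{r\ge1}\Big(e^{\varepsilon/\mu}\,\frac{\mu}{u}\,A(\mu-u-\varepsilon)\Big)^r .
\]
Here we used that $(\mu/u)^{r-\Pi(t_r)}\ge1$ on $\{\tau_1=r\}$. By~\eqref{eq:y} the series converges for small $\varepsilon$. Hence $M(\varepsilon)\to y(\mu)/\mu$ as $\varepsilon\downarrow0$, and we can choose $\delta$ with $M(p\delta)\le u/\mu$. Jensen's inequality gives the bound. The sequence $\psi^{[r]}_\nu$ is obtained by restricting to $\{\tau_i\le r\}$. Analyticity and convergence follow by dominated convergence.
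\end{proof}

By Cauchy's estimate, we also have
\begin{equation}\label{eq:moments}
\big\|\psi^{(k)}_\mu(i)\big\|_{L^p}\le C\mu^i(u/\mu)^{i/p},
\end{equation}
where $C$ does not depend on $i$.

Let $D$ be the shift, $(Df)(i)=f(i+1)$, and let $D_k$ be the shift in the $k$th variable of a function on $\N^n$. For sequences $f_1,\dots,f_n$, put $(f_1\wedge\dots\wedge f_n)(z)=\det[f_l(z_k)]_{k,l=1}^n$. We define
\[
P_k(u)=\prod_{j\le k}(u-\mu_j),\qquad \Delta(\mu)=\prod_{k<l}(\mu_l-\mu_k),
\]
and, for distinct rates,
\begin{equation}\label{eq:g}
g=\frac{\E[\varphi_{\mu_1}\wedge\dots\wedge\varphi_{\mu_n}]}{\Delta(\mu)}
=\E\big[\varphi[\mu_1]\wedge\varphi[\mu_1,\mu_2]\wedge\dots\wedge\varphi[\mu_1,\dots,\mu_n]\big].
\end{equation}
The brackets denote divided differences of $\mu\mapsto\varphi_\mu$. By Lemma~\ref{lem:analytic}, the last expression defines $g$ for all rates and is continuous in them. Thus $g$ is an antisymmetric function on $\N^n$ that does not change when the rates are permuted. The next theorem is proved in Appendix~\ref{app:rep}.

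\begin{theorem}\label{thm:rep}
With $z_k=x_1+\dots+x_k$, we have
\begin{align}
m(x)&=\Big(\prod_{k=1}^n\mu_k^{-z_k-1}\Big)\big(P_1(D_1)\cdots P_n(D_n)g\big)(z_1,\dots,z_n),\label{eq:rep}\\
\Prob(V\le t)&=\big(e^{t\sum_k(D_k-\mu_k)}g\big)(0,1,\dots,n-1).\label{eq:repV}
\end{align}
\end{theorem}

\subsection{Characterization}

\begin{definition}[Interpolation condition]
The line satisfies the interpolation condition if there is an $\eta\in(0,\min_k\mu_k)$ such that
\begin{equation}\label{eq:P}
A(s)=\frac{\eta}{\eta+s}\qquad\text{at } s=\mu_1-\eta,\ \dots,\ \mu_n-\eta .
\end{equation}
At a point that is listed $j$ times, the first $j-1$ derivatives must agree as well.
\end{definition}

Since the root in~\eqref{eq:y} is simple, \eqref{eq:P} is equivalent to the following statement: $y(\mu)-\eta$ vanishes at each rate, to an order at least equal to the number of stations with that rate. We can now state the main result. Its proof is in Appendix~\ref{app:main}.

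\begin{theorem}\label{thm:main}
For every line as in Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item The invariant measure $m$ is a sum of geometric terms.
\item The invariant measure $m$ has finite rank.
\item The time-average distribution $m^*$ has finite rank.
\item The interarrival time is constant, or the interpolation condition holds.
\end{enumerate}
\end{theorem}

The picture of~\cite{CBG16} explains where the two cases come from. Take two stations with distinct rates $a$ and $b$, and put $\alpha=y(a)$ and $\beta=y(b)$. In the coordinates $u=a\rho/\sigma$ and $v=b\sigma$, the relevant terms $\rho^i\sigma^j$ lie on the curve
\begin{equation}\label{eq:curve}
uv=ab\,A(a+b-u-v).
\end{equation}
A chain of terms has to lead from the level $v=\alpha$ to the level $v=\beta$. One term suffices if $\alpha=\beta$. Three terms suffice if $(\alpha,\beta)$ lies on the curve, that is, if
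\[
A\big((a-\alpha)+(b-\beta)\big)=A(a-\alpha)A(b-\beta).
\]
The left side is strictly larger unless $T$ is constant. The proof shows that this strict inequality also excludes all longer chains, real or complex, and then reduces a line of any length to pairs of stations.

\subsection{The detection procedure}

Theorem~\ref{thm:main} gives a test that needs no search along a chain.

\medskip
\noindent\textbf{Input:} the law of $T$ and the rates $\mu_1,\dots,\mu_n$.\\
\textbf{Step 1:} If $T$ is constant, then $m$ is given by Theorem~\ref{thm:periodic}.\\
\textbf{Step 2:} Otherwise compute $\eta=y(\mu_1)$. If $\eta<\min_k\mu_k$ and~\eqref{eq:P} holds, then $m$ is given by Theorem~\ref{thm:product}.\\
\textbf{Step 3:} In every other case, $m$ is not a sum of geometric terms.
\medskip

\begin{corollary}
The constant and the exponential laws are the only interarrival laws for which $m$ is a sum of geometric terms for all stable rates. For any other law and any $\mu_1$, the values of $\mu_2$ for which $m$ can be such a sum have no accumulation point in $(\lambda,\infty)$.
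\end{corollary}

\begin{proof}
The exponential law satisfies~\eqref{eq:P} with $\eta=\lambda$. If $T$ is not constant, a sum of geometric terms requires $y(\mu_2)=y(\mu_1)$. If such values of $\mu_2$ accumulate, the analytic function $y$ is a constant $\eta$. Then $A(s)=\eta/(\eta+s)$ for all large $s$, so $T$ is exponential.
\end{proof}

\subsection{Construction of the invariant measure}

\begin{theorem}\label{thm:product}
Let $0<\eta<\min_k\mu_k$. Then $m(x)=\prod_k(1-\eta/\mu_k)(\eta/\mu_k)^{x_k}$ if and only if~\eqref{eq:P} holds.
\end{theorem}

\begin{proof}
For $k=1,\dots,n+1$, let $v_k(x)=\prod_j(\eta/\mu_j)^{x_j}$ if $x_1=\dots=x_{k-1}=0$, and $v_k(x)=0$ otherwise. For $k\le n$, the measure $v_k$ is invariant when station $k$ receives Poisson arrivals of rate $\eta$~\cite{Jackson}. These balance equations, and the fact that the empty state is absorbing for $L$, give
\[
v_kL=(\eta-\mu_k)v_k+\mu_kv_{k+1}\quad(k\le n),\qquad v_{n+1}L=0,\qquad v_1^+=v_1(I-L/\eta).
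\]
Hence the span of the $v_k$ is invariant under $L$, and $v_1$ is a cyclic vector with minimal polynomial $s\prod_k(s-\mu_k+\eta)$ for $-L$. By~\eqref{eq:balance}, $v_1$ is invariant for the embedded chain if and only if $v_1h(-L)=0$, where $h(s)=(1+s/\eta)A(s)-1$. This holds if and only if $h$ vanishes at the roots of the minimal polynomial, with multiplicity. The root $0$ is simple and $h(0)=0$. The other roots give~\eqref{eq:P}.
\end{proof}

For any rates and any $\eta<\min_k\mu_k$, condition~\eqref{eq:P} is met by non-exponential laws. It imposes finitely many linear constraints on the density of $T$. So we may add to $\eta e^{-\eta t}$ a small, bounded, compactly supported function that preserves these constraints, the total mass and the mean.

We turn to constant interarrival times, $T=1/\lambda$. Now $y=y(\mu)$ is the solution of $ye^{-y/\lambda}=\mu e^{-\mu/\lambda}$ in $(0,\lambda)$, and it is strictly decreasing in $\mu$.

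\begin{theorem}\label{thm:periodic}
Let $T$ be constant, and put $y_l=y(\mu_l)$ and $z_k=x_1+\dots+x_k$. If the rates are distinct, then
\begin{equation}\label{eq:periodic}
m(x)=\frac{1}{\Delta(\mu)}\Big(\prod_{k=1}^n\mu_k^{-z_k-1}\Big)\det\big[P_k(\mu_l)\mu_l^{z_k}-P_k(y_l)y_l^{z_k}\big]_{k,l=1}^n .
\end{equation}
This is a sum of exactly $\sum_{\pi}2^{\#\{k:\pi(k)>k\}}$ geometric terms with constant coefficients, where $\pi$ runs over the permutations of $1,\dots,n$. If some rates coincide, then $m$ is the limit of~\eqref{eq:periodic} and is again a sum of geometric terms.
\end{theorem}

\begin{proof}
The $\sigma$-field $\cT$ is trivial, so $\varphi_\mu=e_\mu-e_{y(\mu)}$. Thus~\eqref{eq:periodic} follows from~\eqref{eq:rep}.

We have $P_k(y_l)\ne0$, whereas $P_k(\mu_l)\ne0$ exactly when $l>k$. A non-zero term in the expansion of the determinant is therefore given by a permutation $\pi$ and a choice of $w_k\in\{y_{\pi(k)},\mu_{\pi(k)}\}$ for each $k$, where the second option requires $\pi(k)>k$. The ratios of this term are $\rho_k=\prod_{j\ge k}w_j/\mu_j$, and different choices give different vectors $\rho$. The rates that occur among $w_k,\dots,w_n$ are distinct members of $\{\mu_{k+1},\dots,\mu_n\}$. After cancelling them, $\rho_k$ is a non-empty product of factors $y_l/\mu_j<1$.

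If rates coincide, the divided differences in~\eqref{eq:g} are combinations of derivatives of $e_\mu-e_{y(\mu)}$. So $m$ is a finite sum of polynomials times geometric terms with positive ratios. Terms with a ratio $\rho_k\ge1$ cancel, because $m(x)\to0$ as $x_k\to\infty$.
\end{proof}

For $n=2,3,4$ there are $3,13,75$ terms. For two stations with distinct rates $a$ and $b$, and with $\alpha=y(a)$ and $\beta=y(b)$, formula~\eqref{eq:periodic} reads
\begin{multline}\label{eq:two}
m(i,j)=\Big(1-\frac\alpha a\Big)\bigg[\Big(1-\frac\alpha b\Big)\Big(\frac\alpha a\Big)^i\Big(\frac\alpha b\Big)^j\\
+\frac{a-\beta}{b-a}\Big(\frac{\alpha\beta}{ab}\Big)^i\bigg\{\Big(1-\frac\alpha b\Big)\Big(\frac\alpha b\Big)^j-\Big(1-\frac\beta b\Big)\Big(\frac\beta b\Big)^j\bigg\}\bigg].
\end{multline}
Its three terms form a pairwise-coupled set in the sense of~\cite{CBG15,CBG16}.

\section{Sojourn times and bounds}\label{sec:sojourn}

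A single performance measure could be simple even when the joint distribution is not. For two stations, this does not happen for the law of the sojourn time. The proof is in Appendix~\ref{app:sojourn}.

\begin{theorem}\label{thm:sojourn}
Let $n=2$. The Laplace transform of $V$ is rational if and only if $T$ is constant or the interpolation condition holds.
\end{theorem}

For periodic arrivals and any $n$, substituting $\varphi_\mu=e_\mu-e_{y(\mu)}$ in~\eqref{eq:repV} gives the law of $V$. Expanding the determinant by columns and integrating gives the mean.

\begin{corollary}\label{cor:V}
Let $T=1/\lambda$ and let the rates be distinct. For $I\subset\{1,\dots,n\}$, let $\mu^I$ be the vector of rates with $\mu_l$ replaced by $y_l$ for $l\in I$. The sojourn time, denoted by $V_D$ in this case, satisfies
\begin{align*}
\Prob(V_D\le t)&=\frac{1}{\Delta(\mu)}\det\big[\mu_l^{k-1}-y_l^{k-1}e^{-(\mu_l-y_l)t}\big]_{k,l=1}^n,\\
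\E V_D&=\sum_{I\ne\emptyset}\frac{(-1)^{|I|+1}\,\Delta(\mu^I)}{\Delta(\mu)\sum_{l\in I}(\mu_l-y_l)} .
\end{align*}
For coinciding rates the formulas hold in the limit.
\end{corollary}

When the detection procedure fails, the two solvable inputs provide bounds. The comparison argument is classical~\cite{Stoyan}; Corollary~\ref{cor:V} makes the lower bound explicit.

\begin{corollary}\label{cor:bounds}
For every interarrival law with mean $1/\lambda$, we have $\E V\ge\E V_D$. If $T$ is smaller in convex order than the exponential law of the same mean, then also $\E V\le\sum_k(\mu_k-\lambda)^{-1}$.
\end{corollary}

\begin{proof}
We have $V=\sup_{r\ge0}(Y_r-t_r)$, where $Y_r$ is the time that the line needs to serve customers $-r,\dots,0$ if they all arrive together. The $Y_r$ depend only on service times. The maximum over $r\le N$ is convex in each $T_j$, so its mean is monotone in the convex order of $T$. Let $N\to\infty$, and use the known mean for Poisson arrivals.
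\end{proof}

\section{Numerical illustrations}\label{sec:examples}

We take two stations with $\mu_1=2$ and $\mu_2=3$, and give one input for each outcome of the detection procedure.

\begin{example}[Periodic arrivals]\label{ex:periodic}
Let $T=1$. To four decimals, $\alpha=0.4064$ and $\beta=0.1786$, and~\eqref{eq:two} becomes
\begin{multline*}
m(i,j)=0.6889\,(0.2032)^i(0.1355)^j+1.2547\,(0.0121)^i(0.1355)^j\\
-1.3650\,(0.0121)^i(0.0595)^j .
\end{multline*}
An arrival finds the line empty with probability $0.5787$. The mean sojourn time is $1.0335$.
\end{example}

\begin{example}[A product-form without Poisson arrivals]
Let $e^{-T}$ take the values $\frac12\pm\frac1{2\sqrt3}$ with equal probability. Then $\E T=\frac12\log6>\frac12$, so the line is stable. Moreover $A(1)=\frac12$ and $A(2)=\frac13$, so~\eqref{eq:P} holds with $\eta=1$. Hence $m(i,j)=\frac13\,2^{-i}3^{-j}$, although $T$ takes only two values.
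\end{example}

\begin{example}[Erlang arrivals]
Let $A(s)=4/(2+s)^2$, so that $\lambda=1$. With $s=\mu-y(\mu)$, equation~\eqref{eq:y} gives $y=4/(4+s)$ and $\mu=s+4/(4+s)$. Thus $y'(\mu)<0$ for all $\mu>1$. The interpolation condition fails for our rates, and indeed for all stable rates and all $n\ge2$. So $m$ is never a sum of geometric terms. For our rates, Corollary~\ref{cor:bounds} and Example~\ref{ex:periodic} give $1.0335\le\E V\le1.5$.
\end{example}

\section{Conclusion and discussion}\label{sec:conclusion}

We have determined all stable exponential tandem lines with renewal input whose invariant measure is a sum of geometric terms, and we have given that measure in each case. Apart from the product-forms, the only such lines are those with periodic arrivals. These show that the chains of geometric terms studied in~\cite{CBG15,CBG16} occur in an ordinary queueing model without any tuning of parameters, and that they have analogues in every dimension.

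All our results use exponential service times. Theorem~\ref{thm:main} concerns finite sums; it does not exclude infinite series or integral representations. Theorem~\ref{thm:sojourn} is proved for two stations only, and we do not know whether it holds for longer lines.

\appendix

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

For any function $g$ on $\N^n$, let $\Lambda g$ denote the right side of~\eqref{eq:rep}. We first record how $\Lambda$ acts on determinants.

\begin{lemma}\label{lem:det}
Let $f_1,\dots,f_n$ be sequences with $f_l(0)=0$, and put $p=\Lambda(f_1\wedge\dots\wedge f_n)$.
\begin{enumerate}
\item If $f_l(i)=\mu_l^i$ for all $l$ and all $i>r$, then $p(x)=0$ whenever $z_n>r$.
\item We have $p(0)=\det[f_l(k)]_{k,l=1}^n/(\mu_1\cdots\mu_n)$.
\item Replacing $f_l(i)$ by $\mu_lf_l(i-1)$, for all $l$ and all $i\ge1$, replaces $p$ by $p^+$.
\item If the $f_l$ depend on $t$ and $\partial_tf_l(i)=f_l(i+1)-\mu_lf_l(i)$ for $i\ge1$, then $\partial_tp=pL$.
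\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_k(i)$ be the row vector with entries $(P_k(D)f_l)(i)$, and let $F(z)$ be the determinant with rows $R_1(z_1),\dots,R_n(z_n)$. Then $p(x)=F(z)\prod_k\mu_k^{-z_k-1}$ and $R_1(0)=(f_l(1))_l$.

Statement 1 holds because $P_n(\mu_l)=0$ makes the last row vanish. Statement 2 follows by row operations, since $P_k$ is monic of degree $k$ and $f_l(0)=0$. In statement 3, the new determinant equals $\mu_1\cdots\mu_nF(z_1-1,\dots,z_n-1)$ if $z_1\ge1$. If $z_1=0$, its first row is $(\mu_lf_l(0))_l=0$.

We prove statement 4. A service at station $k$ lowers $z_k$ by one and leaves the other $z_j$ unchanged. With $z_0=0$ and $z_{n+1}=\infty$, the equation $\partial_tp=pL$ therefore reads
\begin{equation}\label{eq:forward}
\partial_tF(z)=\sum_{k:\,z_k<z_{k+1}}F(z+\un_k)-\sum_{k:\,z_k>z_{k-1}}\mu_kF(z).
\end{equation}
We have $R_k(i+1)=\mu_{k+1}R_k(i)+R_{k+1}(i)$ for $k<n$. Hence $F(z+\un_k)=\mu_{k+1}F(z)$ if $z_k=z_{k+1}$. So~\eqref{eq:forward} is equivalent to
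\begin{equation}\label{eq:free}
\partial_tF(z)=\sum_{k=1}^nF(z+\un_k)-\sum_{l=1}^n\mu_lF(z)+\mu_1F(z)\,1_{\{z_1=0\}} .
\end{equation}
On all of $\N$ we have $\partial_tf_l=(D-\mu_l)f_l-f_l(1)\delta_0$, where $\delta_0$ is the indicator of $0$. Also $P_k(D)\delta_0=P_k(0)\delta_0$. When we differentiate the determinant, the part $(D-\mu_l)f_l$ gives the two sums in~\eqref{eq:free}. The remaining part gives one term for each $k$ with $z_k=0$, in which row $k$ is replaced by $-P_k(0)R_1(0)$. If $z_k=0$ then $z_1=0$. For $k\ge2$ this term therefore has two proportional rows and vanishes. For $k=1$ it equals $\mu_1F(z)$. This proves~\eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Condition on $\cT$, and first let the rates be distinct. Feed the same arrivals to the line and to $n$ separate single-server queues with rates $\mu_1,\dots,\mu_n$. Let all of them be empty just before customer $-r$ arrives. At any later time, let $f_l(i)$ be $\mu_l^i$ times the probability that the $l$th separate queue holds fewer than $i$ customers.

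At arrivals the $f_l$ change as in statement 3 of Lemma~\ref{lem:det}, and between arrivals they evolve as in statement 4. Initially $f_l(i)=\mu_l^i$ for $i\ge1$, so by statements 1 and 2, $p/\Delta(\mu)$ is the unit mass at the empty state. By statement 1, $p$ stays supported on a fixed finite set, on which the forward equation has a unique solution. Hence $p/\Delta(\mu)$ is the conditional law of the line at all times. In particular, customer $0$ sees the conditional law
\[
\Lambda\big(\varphi^{[r]}_{\mu_1}\wedge\dots\wedge\varphi^{[r]}_{\mu_n}\big)/\Delta(\mu).
\]

Later arrivals do not affect customer $0$, so we suppress them. Its sojourn time is then at most $t$ exactly when the line is empty at time $t$ after its arrival. At that time $f_l(i+1)=\mu_l(e^{t(D-\mu_l)}\varphi^{[r]}_{\mu_l})(i)$. By statement 2, the conditional probability of this event is
\[
\det\big[(e^{t(D-\mu_l)}\varphi^{[r]}_{\mu_l})(k-1)\big]_{k,l=1}^n/\Delta(\mu).
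\]

These are the right sides of~\eqref{eq:rep} and~\eqref{eq:repV}, with $\varphi^{[r]}$ in place of $\varphi$ and without the expectation in~\eqref{eq:g}. For fixed $r$, the conditional law of the line is continuous in the rates. So both identities, written with divided differences, extend to coinciding rates.

Finally, take expectations and let $r\to\infty$. The law seen by customer $0$ converges to $m$ in total variation, and hence the law of its sojourn time converges to that of $V$. By Lemma~\ref{lem:analytic}, Cauchy's estimate and H\"older's inequality, the expected determinants converge pointwise to $g$. They are bounded by $C^{1+z_1+\dots+z_n}$ uniformly in $r$, which justifies taking the limit inside the exponential series.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We start with two lemmas on a pair of rates $a,b>\lambda$, which may be equal. Put
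\[
\alpha=y(a),\qquad\beta=y(b),\qquad c=a+b,\qquad J=D_1+D_2,\qquad W_k=\E\big[\psi_a\wedge\psi_b^{(k)}\big].
\]
The function $W_k$ is antisymmetric on $\N^2$. Its boundary values are
\begin{equation}\label{eq:boundary}
W_k(0,j)=\frac{d^k}{d\mu^k}\big(y(\mu)^j-\alpha^j\big)\Big|_{\mu=b}.
\end{equation}
By~\eqref{eq:moments} and H\"older's inequality, for all $\theta\in(0,1)$, $u\in(\alpha,a)$ and $v\in(\beta,b)$,
\begin{equation}\label{eq:holder}
\big|\E\big[\psi_a(i)\psi_b^{(k)}(j)\big]\big|\le C\,(a^{1-\theta}u^\theta)^i\,(b^\theta v^{1-\theta})^j .
\end{equation}
Taking $\theta$ close to $0$ or $1$, we obtain the following growth property of $W=W_k$:
\begin{equation}\label{eq:growth}
|W(i,j)|+|W(j,i)|=O(w^i)\quad\text{as } i\to\infty,\quad\text{for every } j \text{ and every } w>\max(\alpha,\beta).
\end{equation}

Now fix $u$ and $v$ as above, and put $u_0=\sqrt{au}$, $v_0=\sqrt{bv}$ and $\omega(i,j)=u_0^iv_0^j+v_0^iu_0^j$. Let $\cB$ be the Banach space of complex functions on $\N^2$ with norm $\sup|W|/\omega$. By~\eqref{eq:holder} with $\theta=\frac12$, we have $W_k\in\cB$. The shifts are bounded on $\cB$. Since $J\omega=(u_0+v_0)\omega$, we have $\|J\|\le u_0+v_0<c$. Hence
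\[
A(c-J)=\sum_{r\ge0}\frac{\E[e^{-cT}T^r]}{r!}\,J^r
\]
converges in operator norm. We shall use the operator form of~\eqref{eq:curve},
\begin{equation}\label{eq:kernel}
D_1D_2W=ab\,A(c-J)W .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $k\ge0$, and suppose that $y(\mu)-\alpha$ vanishes at $\mu=b$ to order at least $k$. Then $W_l=0$ for $l<k$, and $W_k$ satisfies~\eqref{eq:kernel}.
\end{lemma}

\begin{proof}
Let $\tilde\psi_\mu$ be the analogue of $\psi_\mu$ for customer $-1$. The family $(\tilde\psi_\mu)$ is independent of $T_1$ and has the same law as $(\psi_\mu)$. Conditioning on the number of potential services during the last interarrival time gives
\[
\psi_\mu(i+1)=\mu e^{-\mu T_1}\sum_{r\ge0}\frac{T_1^r}{r!}\,\tilde\psi_\mu(i+r),\qquad i\ge0 .
\]
We multiply these identities for $\mu=a$ and $\mu=b$, take expectations and antisymmetrize. This gives~\eqref{eq:kernel} for $W_0$, for all $a,b>\lambda$. By Lemma~\ref{lem:analytic} with $p=2$, the series in~\eqref{eq:kernel} converges uniformly when $b$ varies in a small complex disc. So we may differentiate in $b$. By Leibniz's rule, $W_l$ satisfies~\eqref{eq:kernel} whenever $W_0=\dots=W_{l-1}=0$.

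By induction, it remains to show that $W_l=0$ if $l<k$ and $W_l$ satisfies~\eqref{eq:kernel}. In this situation $k\ge1$, so $\alpha=\beta<w$, where $w=\min(a,b)$. Put $U(i,j)=w^{-i-j}W_l(i,j)$. By~\eqref{eq:boundary}, $U$ vanishes on both axes. If $w=b$, take $u<b$ and $\theta$ close to $1$ in~\eqref{eq:holder}; if $w=a$, take $v<a$ and $\theta$ close to $0$. In both cases we find that $U(i,j)\to0$ as $i+j\to\infty$.

Equation~\eqref{eq:kernel} expresses $U(i+1,j+1)$ as a combination of all values $U(i+r,j+s)$, $r,s\ge0$, with strictly positive weights. The weights sum to $ab\,A(c-2w)/w^2$. This is at most $1$, by~\eqref{eq:y} with $\mu=\max(a,b)$ and $t=w$ (with equality if $a=b$). If $|U|$ had a positive maximum, it would therefore be attained at infinitely many points. This contradicts $U\to0$, so $U=0$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:rigid}
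Suppose that $T$ is not constant, and that $y(\mu)-\alpha$ vanishes at $\mu=b$ to order exactly $k\ge0$. Then no non-zero polynomial in $D_1D_2$ annihilates $(D_1-a)(D_2-a)W_k$.
\end{lemma}

\begin{proof}
Write $W=W_k$ and $W'=(D_1-a)(D_2-a)W$, and suppose that $q(D_1D_2)W'=0$ with $q\ne0$. By~\eqref{eq:boundary}, one of the following holds:
\begin{equation}\label{eq:data}
\begin{aligned}
&k=0,\quad\alpha\ne\beta,\quad W(0,j)=\beta^j-\alpha^j;\\
&k\ge1,\quad\alpha=\beta,\quad W(0,j)=y^{(k)}(b)\,j\beta^{j-1}\quad\text{with } y^{(k)}(b)\neq0 .
\end{aligned}
\end{equation}

\emph{Step 1: the shifts of $W$ span a finite-dimensional space.} By Lemma~\ref{lem:kernel}, $W$ satisfies~\eqref{eq:kernel}, and hence so does $W'$. Therefore $h(J)W'=0$, where $h(s)=q(ab\,A(c-s))$. The function $h$ is analytic for $|s|<c$. It is not identically zero, because $A$ is not constant. Write $h=h_0h_1$, where $h_0$ is a polynomial and $h_1$ has no zero in the disc $|s|\le u_0+v_0$. Then $h_1(J)$ is invertible on $\cB$, so $h_0(J)W'=0$.

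Thus $W'$ is annihilated by non-zero polynomials in $D_1+D_2$ and in $D_1D_2$. The ring of polynomials in two variables is a finitely generated module over the symmetric polynomials. So the shifts of $W'$ span a finite-dimensional space.

Using~\eqref{eq:data}, choose a polynomial $Q\ne0$ with $Q(D_2)W'=0$ and $Q(D)W(0,\cdot)=0$. The function $Z=(D_2-a)Q(D_2)W$ satisfies $D_1Z=aZ$ and $Z(0,\cdot)=0$, so $Z=0$. By antisymmetry, $(D_1-a)Q(D_1)W=0$ as well. Hence the shifts of $W$ span a finite-dimensional space $\mathcal M\subset\cB$. Every element of $\mathcal M$ satisfies~\eqref{eq:growth} and~\eqref{eq:kernel}.

\emph{Step 2: $\mathcal M$ contains a geometric term.} The rest of the argument is symmetric in the pairs $(a,\alpha)$ and $(b,\beta)$, so we may assume $\beta\le\alpha$. The minimal polynomial of $D_2$ on $\mathcal M$ annihilates the sequence $W(0,\cdot)$. By~\eqref{eq:data} it vanishes at $\beta$. Since $D_1$ and $D_2$ commute, $\mathcal M$ contains a common eigenvector with $D_2$-eigenvalue $\beta$. It is a multiple of $\zeta^i\beta^j$ for some $\zeta\in\mathbb C$, where $0^0=1$. By~\eqref{eq:growth} we have $|\zeta|\le\alpha$. By~\eqref{eq:kernel} and $\beta=bA(b-\beta)$, we have $f(\zeta)=\zeta$, where
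\[
f(s)=\frac{ab}{\beta}A(c-\beta-s)=a\,\frac{\E\big[e^{-(a-s)T}e^{-(b-\beta)T}\big]}{\E\big[e^{-(b-\beta)T}\big]} .
\]

\emph{Step 3: there is no such term.} The variables $e^{-(a-\alpha)T}$ and $e^{-(b-\beta)T}$ are strictly decreasing functions of the non-constant variable $T$. Their covariance is therefore strictly positive, and
\[
f(\alpha)>aA(a-\alpha)=\alpha .
\]
The Taylor coefficients $f_r$ of $f$ at $0$ are non-negative, and $f(a)=a$. So
\[
H(s)=\frac{a-f(s)}{a-s}=\sum_{r\ge1}f_r\,(a^{r-1}+a^{r-2}s+\dots+s^{r-1}),\qquad |s|<a,
\]
also has non-negative Taylor coefficients. We conclude that $1=H(\zeta)\le H(\alpha)<1$, which is a contradiction.
\end{proof}

Let $\Theta$ be the shift in the first queue length, $(\Theta m)(x)=m(x+\un_1)$.

\begin{lemma}\label{lem:rank}
The measure $m$ has finite rank if and only if $m^*$ does. In that case $q(\Theta)m=0$ for some non-zero polynomial $q$.
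\end{lemma}

\begin{proof}
Call $x_1$ the level, and let $m_i=m(i,\cdot)$. We recall the operator-geometric property~\cite{Tweedie}. Let $R(w,w')$ be the expected number of visits of the embedded chain to $(i+1,w')$, starting from $(i,w)$, before it returns to a level at most $i$. This does not depend on $i\ge0$, because station $1$ stays busy along the paths that are counted. The level rises by at most one in each step. Decomposing according to the last visit to a level at most $i$ therefore gives $m_{i+1}=m_iR$.

If $m$ has finite rank, there is a non-trivial finite relation $\sum_iq_im_i=0$. Multiplying it by powers of $R$ gives $q(\Theta)m=0$. Moreover, by~\eqref{eq:balance}, $m^*_{i+1}=\sum_{s\ge0}m_{i+s}B_s=m_i\sum_{s\ge0}R^sB_s$ for non-negative matrices $B_s$ that do not depend on $i$. So $m^*$ has finite rank.

Conversely, \eqref{eq:balance} gives $m^*L=\lambda(m-m^+)$. The operator $L$ is a finite sum of products of an operator acting on $x_1$ and an operator acting on the other variables. So if $m^*$ has finite rank, then so has $m-m^+$. Taking partial sums over $x_1$ shows that $m$ has finite rank.
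\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 4 implies statement 1 by Theorems~\ref{thm:product} and~\ref{thm:periodic}, and statement 1 clearly implies statement 2. Statements 2 and 3 are equivalent by Lemma~\ref{lem:rank}. By the same lemma, it remains to derive the interpolation condition when $T$ is not constant and $q(\Theta)m=0$ for some $q\ne0$.

\emph{Step 1: passing from $m$ to $g$.} Put
\[
a=\mu_1,\qquad \bD=D_1\cdots D_n,\qquad G=(D_1-a)\cdots(D_n-a)g .
\]
Then~\eqref{eq:rep} reads $m=\Lambda'G$, where $\Lambda'$ is defined like $\Lambda$ with $P_k/P_1$ in place of $P_k$. The map $\Lambda'$ is injective on antisymmetric functions. Indeed, $P_k/P_1$ is monic of degree $k-1$. So $(\Lambda'G)(x)$ is a non-zero multiple of $G(z_1,z_2+1,\dots,z_n+n-1)$, plus multiples of values of $G$ at points with a smaller coordinate sum. Every strictly increasing vector in $\N^n$ arises in this way, and injectivity follows by induction on the coordinate sum.

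Since $\Lambda'\bD=\mu_1\cdots\mu_n\,\Theta\Lambda'$, we obtain
\begin{equation}\label{eq:transfer}
q(\Theta)m=0\quad\Longleftrightarrow\quad q\big(\bD/(\mu_1\cdots\mu_n)\big)G=0 .
\end{equation}
The right side does not change when $\mu_2,\dots,\mu_n$ are permuted. Hence $q(\Theta)$ annihilates the invariant measure of every line obtained by reordering stations $2,\dots,n$.

\emph{Step 2: $y$ takes the same value at all rates.} Let $b\ne a$ be one of the rates. Move a station with rate $b$ to the second position, and sum over $x_3,\dots,x_n$. This shows that $q(\Theta)$ annihilates the invariant measure of the two-station line with rates $a,b$. For that line,
\begin{equation}\label{eq:g2}
(b-a)g=W_0+e_a\wedge e_b-e_\alpha\wedge e_b-e_a\wedge e_\beta .
\end{equation}
The last three terms are eigenfunctions of $D_1D_2$. So, by~\eqref{eq:transfer} for two stations, a non-zero polynomial in $D_1D_2$ annihilates $(D_1-a)(D_2-a)W_0$. Lemma~\ref{lem:rigid} with $k=0$ shows that $y(b)\neq y(a)$ is impossible. Thus $y$ has a common value $\eta<\min_k\mu_k$ at all rates. For distinct rates the proof is complete.

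\emph{Step 3: multiplicities.} Suppose that a rate $b$, possibly equal to $a$, occurs more than $k$ times, while $y-\eta$ vanishes at $b$ to order exactly $k\ge1$. We derive a contradiction with Lemma~\ref{lem:rigid}.

Consider the $n$ pairs $(\mu,j)$, where $\mu$ is a rate and $j\ge0$ is smaller than its multiplicity. Number them $1,\dots,n$, beginning with $(a,0)$ and $(b,k)$. For the $l$th pair, put $\varepsilon_l=\partial_\mu^je_\mu$ and $\chi_l=\psi^{(j)}_\mu$. The divided differences in~\eqref{eq:g} are an invertible linear transformation of these derivatives of $\varphi_\mu$. So, up to a non-zero constant factor, which we ignore,
\[
g(z)=\E\det\big[\varepsilon_l(z_s)-\chi_l(z_s)\big]_{s,l=1}^n .
\]

The $\varepsilon_l$ form a basis of $\mathcal V=\ker P_n(D)$. Let $\mathcal S$ be the space of sequences that are $O(w^i)$ for every $w>\eta$. Both spaces are invariant under $D$, and $\mathcal V\cap\mathcal S=\{0\}$ because $\eta<\min_k\mu_k$. By linearity in the rows, $g=\sum_Ig_I$, where $g_I$ uses $-\chi$ in the rows $s\in I$ and $\varepsilon$ in the other rows. As a function of $z_s$ alone, $g_I$ lies in $\mathcal V$ if $s\notin I$. It lies in $\mathcal S$ if $s\in I$, by H\"older's inequality and~\eqref{eq:moments} with $p$ close to $1$ for the factor that depends on $z_s$.

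A decomposition with these properties is unique, as one sees by separating one variable at a time. It is also preserved by the shifts. Therefore the polynomial in $\bD$ from~\eqref{eq:transfer} annihilates
\[
G_{12}=(D_1-a)\cdots(D_n-a)\,g_{\{1,2\}} .
\]
The operator $D-a$ maps $\mathcal V$ onto $\mathcal V'=\ker(P_n/P_1)(D)$, and its kernel is spanned by $\varepsilon_1=e_a$. So the sequences $\varepsilon'_l=(D-a)\varepsilon_l$, $l\ge2$, form a basis of $\mathcal V'$. Laplace expansion along the first two rows now gives
\[
G_{12}(z)=\sum_{l=2}^n\pm\,U_l(z_1,z_2)\,\xi_l(z_3,\dots,z_n),
\]
where
\[
U_l=(D_1-a)(D_2-a)\,\E[\chi_1\wedge\chi_l],\qquad \xi_l=\bigwedge_{j\ge2,\ j\ne l}\varepsilon'_j .
\]
The $\xi_l$ form a basis of $\bigwedge^{n-2}\mathcal V'$. The operator $K=D_3\cdots D_n$ is invertible on this space, since the rates are non-zero, and its inverse there is a polynomial in $K$. (For $n=2$, read $\xi_2=1$ and $K=1$.)

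The commuting operators $\bD$ and $K$ each satisfy a polynomial equation on $G_{12}$. So the functions $\bD^rK^sG_{12}$, $r,s\ge0$, span a finite-dimensional space. This space is invariant under $D_1D_2=\bD K^{-1}$. Hence a non-zero polynomial in $D_1D_2$ annihilates $G_{12}$. As the $\xi_l$ are linearly independent, it annihilates $U_2=(D_1-a)(D_2-a)W_k$. This contradicts Lemma~\ref{lem:rigid}, so the interpolation condition holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:sojourn}}\label{app:sojourn}

\begin{proof}[Proof of Theorem~\ref{thm:sojourn}]
We use the notation of Appendix~\ref{app:main}, with $a=\mu_1$ and $b=\mu_2$. Put $k=0$ if $a\ne b$ and $k=1$ if $a=b$. Then $y(\mu)-\alpha$ vanishes at $b$ to order at least $k$. The interpolation condition says that this order exceeds $k$.

By~\eqref{eq:repV},
\[
\Prob(V\le t)=e^{-ct}\sum_{r\ge0}\frac{t^r}{r!}\,(J^rg)(0,1).
\]
So the Laplace transform of $V$ is rational if and only if the sequence $(J^rg)(0,1)$ satisfies a linear recurrence with constant coefficients. By~\eqref{eq:g2}, or its derivative in $b$ if $a=b$, the function $g$ is a non-zero multiple of $W_k$ plus a function whose shifts span a finite-dimensional space. Hence the transform is rational if and only if there is a polynomial $q\ne0$ such that $U=q(J)W_k$ satisfies
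\begin{equation}\label{eq:corner}
(J^rU)(0,1)=0\qquad\text{for all } r\ge0 .
\end{equation}

If the interpolation condition holds, then $W_k=0$ by Lemma~\ref{lem:kernel}, so the transform is rational. If $T$ is constant, it is rational by Corollary~\ref{cor:V}.

Conversely, assume~\eqref{eq:corner}. The function $U\in\cB$ is antisymmetric, and it satisfies~\eqref{eq:kernel} by Lemma~\ref{lem:kernel}. So $(D_1D_2)^sJ^rU$ is a norm-convergent power series in $J$ applied to $U$, and it vanishes at $(0,1)$. Thus $(S(D_1,D_2)U)(0,1)=0$ for every symmetric polynomial $S$. Take $S(u,v)=(u^iv^j-u^jv^i)/(v-u)$. By antisymmetry,
\[
\big(S(D_1,D_2)U\big)(0,1)=\tfrac12\big((D_2-D_1)S(D_1,D_2)U\big)(0,0)=U(i,j).
\]
Hence $U=0$, and the functions $J^rW_k$ span a finite-dimensional space. By~\eqref{eq:kernel}, this space is invariant under $D_1D_2$. So a non-zero polynomial in $D_1D_2$ annihilates $W_k$, and hence also $(D_1-a)(D_2-a)W_k$. By Lemma~\ref{lem:rigid}, either $T$ is constant or the order of vanishing exceeds $k$.
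\end{proof}

\end{document}
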